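\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Shr}{\operatorname{Shr}}
\newcommand{\Cond}{\operatorname{Cond}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}
\newcommand{\Sour}{\mathcal S}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\title{Two-Party Secret Sharing Does Not Imply Condensing\\
with Error Below One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
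\begin{document}
\maketitle

\begin{abstract}
\noindent
Aggarwal (2026) found a class of sources that supports perfect
two-out-of-two sharing of long secrets but has no deterministic one-bit
extractor with error below $1/6$. His sources lack at most two bits of
min-entropy. This leaves open whether secret sharing requires
\emph{condensable} randomness, from which a fixed function obtains a shorter
string of high entropy rate.

We show that it does not. For all constants $\eps<1/2$ and $\alpha>0$ we
construct a class on $O(b)$-bit keys that supports perfect two-out-of-two
sharing of $b$-bit secrets, such that every map to $\ell\le b$ bits has
$\eps$-smooth min-entropy at most $\alpha\ell+O(1)$ on some source. The
constant $1/2$ is optimal: for long secrets, any larger error permits entropy
rate approaching $1/2$. Allowing keys of length polynomial in $2^\ell b$, we
determine the critical error of every access structure with no authorized
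singleton. It is $1/n$ for two-out-of-$n$ sharing and $2^{1-r}$ for
$r$-out-of-$r$ sharing. With no error, $d=\Theta(b^2)$ key bits and
$2\log d\le\ell\le b$, the best guaranteed min-entropy for each such structure
is $\log\ell-\log\log\ell\pm O(1)$.
\end{abstract}

\section{Introduction}
A dealer who shares a secret needs randomness, and often knows only that its
distribution lies in some class. What does the ability to share secrets tell
us about that class? For encryption, Bosley and Dodis~\cite{BD07} gave a
strong answer. If $d$-bit keys from the class perfectly encrypt $b$-bit
messages, and $b$ is sufficiently larger than $\log d$, then one deterministic
function extracts almost $b$ nearly uniform bits from every source in the
class. They asked about two-out-of-two secret sharing. Extraction is again
possible if the scheme is leakage-resilient or non-malleable~\cite{ACOR22},
but Aggarwal~\cite{Agg26} recently gave a counterexample for ordinary sharing.

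\paragraph{Condensing.}
When extraction fails, the usual substitute is a \emph{condenser}, whose
output need only be close to a string of high min-entropy. Such strings
suffice as keys in many applications~\cite{DRV12,DPW14}. Aggarwal's sources
have min-entropy at least $b$ on $b+2$ bits, so the first $\ell$ bits of the
key always have min-entropy at least $\ell-2$. His example is thus consistent
with a slightly weakened form of the Bosley--Dodis principle.
\begin{quote}
\emph{Must randomness that suffices for sharing long secrets at least be
condensable?}
\end{quote}

\subsection{Our results}
With error below one half, no positive entropy rate can be guaranteed. Write
$H_\infty^\eps$ for the largest min-entropy of a distribution within
statistical distance $\eps$.

\begin{theorem}[Main result]\label{thm:main}
For all $\eps\in(0,1/2)$ and $\alpha>0$ there is a constant $C$ with the
following property. For every $b\ge1$, some class $\Sour$ on a key set $\K$
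supports perfect two-out-of-two sharing of $b$-bit messages, and:
\begin{enumerate}
\item keys and shares have at most $Cb$ bits;
\item for every $\ell\le b$ and every $\Cond:\K\to\{0,1\}^\ell$, there is
$P\in\Sour$ with
\[
 H_\infty^\eps(\Cond(K))\le\alpha\ell+C,\qquad K\sim P.
\]
\end{enumerate}
\end{theorem}

\paragraph{Optimality and other access structures.}
The constant $1/2$ is the best possible. It is one value of a parameter
$\pi(\A)$, given by a linear program (Definition~\ref{def:pi}), of an access
structure $\A$ on $n$ parties. Throughout, no single party is authorized. We
have
\[
 \pi=\frac1n\ \text{ for two-out-of-$n$ sharing},\qquad
 \pi=2^{1-r}\ \text{ for $r$-out-of-$r$ sharing},
\]
and Lemma~\ref{lem:threshold} gives a formula for every threshold.

\begin{theorem}[The critical error]\label{thm:critical}
For every $\A$ and $\eps\in(0,1)$ there is a constant $C$ such that the
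following hold for all $b,\ell\ge1$.
\begin{enumerate}
\item Let $\eps<\pi(\A)$. Some class with key length at most $(2^\ell b)^C$
supports perfect sharing of $b$-bit messages for $\A$, while every map to
$\ell$ bits takes a single value with probability greater than $\eps$ on some
source.
\item Let $\eps>\pi(\A)$. If a class with key length $d$ supports perfect
sharing of $b$-bit messages for $\A$, and $b\ge\ell+n\log(d+\ell)+C$, then
there is a map to $\ell$ bits under which every set of at most
$2^{\ell/n-C}$ outputs has probability at most $\eps$ on every source. In
particular its output has $H_\infty^\eps\ge\ell/n-C$.
\end{enumerate}
\end{theorem}

For $\ell=o(b)$ the classes of item~1 have $\log d=o(b)$. They therefore meet
the length condition of item~2, and encryption with the same parameters would
force extraction. For outputs of fixed length, $r$-out-of-$r$ sharing
guarantees min-entropy arbitrarily close to $r-1$ and no more, however long
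the secret is. For two-out-of-$n$ sharing the figure is $\log n$.

Item~1 has keys of polynomial length only for $\ell=O(\log b)$. Our last
result treats long outputs and polynomial keys for every access structure.

\begin{theorem}[Condensing without error]\label{thm:zero}
For every $\A$ there is a constant $C$ such that the following hold.
\begin{enumerate}
\item For every $b$, some class with key length at most $Cb^2$ supports
perfect sharing of $b$-bit messages for $\A$, while for $2\le\ell\le b$ every
map to $\ell$ bits has min-entropy at most $\log\ell-\log\log\ell+C$ on some
source.
\item If a class with key length $d\ge2$ supports perfect sharing of $b$-bit
messages for $\A$, $\ell\ge2\log d$, and $b\ge2n\log(d+\ell)+C$, then some map
to $\ell$ bits has min-entropy at least $\log\ell-\log\log\ell-C$ on every
source.
\end{enumerate}
\end{theorem}

Thus, for the class of item~1, any deterministically derived key of
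$\ell\le b$ bits can be guessed with probability $\Omega(\log\ell/\ell)$ on
some source.

Unlike those of~\cite{Agg26}, our sources are specified implicitly and need
not be flat, and our shares are longer. Theorem~\ref{thm:main} concerns
growing $\ell$ and does not imply the one-bit bound proved there. We do not
claim that the rate $1/n$ in Theorem~\ref{thm:critical} is optimal. We also
leave open whether Theorem~\ref{thm:main}, with its short keys, extends to
every $\A$ and every $\eps<\pi(\A)$.

\subsection{Technical overview}
\paragraph{Why one half.}
Take two parties and output hashes of both shares of the message $0^b$. Call
a hash value marked if it occurs in a given small set of outputs. For a fixed
key the shares determine the message, so with suitable hashes the two shares
of a random message are rarely both marked. By privacy, the expected number
of marked shares of $0^b$ is then at most about one. So both are marked with
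probability at most about $1/2$.

\paragraph{Paying for a conditioning.}
In our example some keys give the first party the value at $m$ of a
polynomial, and give the second party the polynomial. Conditioning such a key
on the output of $\Cond$ damages privacy. Roughly, it fixes the first share at
a few messages and disturbs it mildly at the others. The mild disturbances
average out over $2^{\alpha\ell}$ outputs. A share fixed to $x$ can be hidden
by mixing in a key under which the first party receives $x$ for almost every
message. We can afford one unit of these extra keys for each unit of
conditioned keys.

\paragraph{Making the fixed shares collide.}
A conditioned key has up to about $2/\alpha$ fixed shares, and paying for each
separately is too expensive. However, one extra key can hide the same value
$x$ at many different messages. Our main combinatorial step
(Lemma~\ref{lem:sample}) samples the conditioned keys in small correlated
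batches whose fixed shares collide so often that the total price is $1+o(1)$.
We do the accounting in the dual linear program, which lets us keep privacy
perfect.

\subsection{Related work}
Separations for one-bit messages appear in~\cite{DS02,DPP06}. Dodis and
Yao~\cite{DY15} obtain from secret sharing a weak extractor that may abort.
Deterministic condensing has been studied for other classes, including
Santha--Vazirani sources~\cite{GP19} and symbol-fixing sources~\cite{CGR24}.
We know of no earlier bounds on condensing for the classes that support
ordinary secret sharing. Aggarwal's extraction bounds for two-out-of-$n$ and
$r$-out-of-$r$ sharing both equal $1/(4/\pi-2)$, and the relations among the
keys in his gadgets are special cases of identity~\eqref{eq:interp} below.

We borrow several tools. Shares that do not vary with the message are the
dummies of~\cite{Agg26}, and hashing the shares of a fixed message follows
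\cite{BD07}. Our base scheme shares separately to each minimal authorized
set~\cite{BL88}. It uses field multiplication and the Cauchy--Schwarz argument
of~\cite{BNS92}, as in work on sharing against colluding
parties~\cite{KMS19,CGG20}. The greedy decompositions in
Section~\ref{sec:two} are of the kind used in~\cite{GLM16,CDGS18,ALWZ21}. The
program defining $\pi$ is a variant of those for visual cryptography and
bounded indistinguishability~\cite{NS94,BIVW16}.

\paragraph{Organization.}
After the definitions in Section~\ref{sec:defs},
Section~\ref{sec:construction} describes the keys common to all our examples.
Section~\ref{sec:two} proves Theorem~\ref{thm:main}. The first items of the
other two theorems are proved in Section~\ref{sec:general}, and their second
items in Section~\ref{sec:upper}.

\section{Definitions}\label{sec:defs}
Logarithms are binary, and $H_\infty(X)=-\log\max_x\Pr[X=x]$. For $X$ on
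$\{0,1\}^\ell$ and $h\le\ell$, moving the mass in excess of $2^{-h}$ at each
point shows that
\begin{equation}\label{eq:smooth}
 H_\infty^\eps(X)\ge h\iff
 \Pr[X\in Z]\le\eps+2^{-h}|Z|\ \text{ for every }Z\subseteq\{0,1\}^\ell .
\end{equation}
An \emph{access structure} $\A$ is a nonempty upward-closed family of subsets
of $[n]$, called \emph{authorized}, each of size at least two. Hidden
constants may depend on $\A$.

\begin{definition}[Sharing from a source class]
Let $\M=\{0,1\}^b$. A class $\Sour$ of distributions on a finite set $\K$
\emph{supports perfect sharing} for $\A$ if there is a deterministic map
$\Shr=(\Shr_1,\dots,\Shr_n)$ on $\M\times\K$ such that:
\begin{itemize}
\item for every authorized $J$, some function recovers $m$ from $\Shr_J(m,k)$
for all $m$ and $k$;
\item for every unauthorized $S$ and every $P\in\Sour$, the distribution of
$\Shr_S(m,K)$ for $K\sim P$ is the same for all $m$.
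\end{itemize}
The class has \emph{key length} $d$ if $|\K|\le2^d$.
\end{definition}

\begin{definition}[Critical error]\label{def:pi}
Random subsets $Y,Y'$ of $[n]$ are \emph{indistinguishable} if $Y\cap S$ and
$Y'\cap S$ have the same distribution for every unauthorized $S$. Let
$\pi(\A)$ be the maximum of $\Pr[Y=[n]]$ over indistinguishable pairs in which
$Y'$ is always unauthorized.
\end{definition}

\begin{lemma}[Thresholds]\label{lem:threshold}
For $t$-out-of-$n$ sharing, $\pi=1/\Lambda$, where
\[
 \Lambda=\sum_{\substack{0\le s<t\\ s\equiv t-1\ (\mathrm{mod}\ 2)}}
 \binom ns\binom{n-s-1}{t-s-1}.
\]
\end{lemma}
\begin{proof}
View subsets of $[n]$ as Boolean vectors. A real polynomial $u$ of degree less
than $t$ can take arbitrary values on the sets of size less than $t$. For
$|I|\ge t$, M\"obius inversion gives
\begin{equation}\label{eq:interp}
 u(I)=\sum_{S\subseteq I,\ |S|<t}(-1)^{t-1-|S|}
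 \binom{|I|-|S|-1}{t-|S|-1}u(S).
\end{equation}
Take $I=[n]$ and move the negative terms to the left. Putting $u=1$ shows that
the coefficients on each side sum to $\Lambda$. After division by $\Lambda$,
the two sides are the distributions of an admissible pair $Y,Y'$, so
$\pi\ge1/\Lambda$.

Conversely, for $|S|<t$ let $u(S)=1$ if $|S|\equiv t-1\pmod2$, and $u(S)=0$
otherwise. By~\eqref{eq:interp}, $u\ge0$ everywhere and $u([n])=\Lambda$. Every
admissible pair satisfies $\Lambda\Pr[Y=[n]]\le\E u(Y)=\E u(Y')\le1$.
\end{proof}

\begin{lemma}[Moments]\label{lem:moments}
Let $p$ be even. Let $\psi$ be a sum of $p$-wise independent mean-zero
variables, each at most $\Theta$ in absolute value, and let $V=\E\psi^2$.
\begin{enumerate}
\item $\E\psi^p\le O(p/\log p)^p\,(V+\Theta^2)^{p/2}$.
\item If $p\ge4$, $\Theta=1$ and $\E\max(-\psi,0)\le1$, then $V\le13$.
\end{enumerate}
\end{lemma}
\begin{proof}
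Expand $\psi^p$ and group the terms by the partition of $[p]$ into equal
indices. There are $O(p/\log p)^p$ partitions. Those with a singleton
contribute zero, and a block of size $j\ge2$ contributes a factor at most
$V\Theta^{j-2}\le(V+\Theta^2)^{j/2}$. In item~2 we have $\E|\psi|\le2$, so
H\"older's inequality gives $V^3\le(\E|\psi|)^2\,\E\psi^4\le4(3V^2+V)$.
\end{proof}

\section{The construction}\label{sec:construction}
Fix $\A$ and integers $L>b$ and $W\ge1$. Put $B=2^b$, $Q=2^L$ and $F=\F_Q$.
Identify $F$ additively with $\{0,1\}^L$, and a message $m$ with
$m0^{L-b}\in F$. Let $C_m$ consist of the strings that begin with $m$ followed
by a $1$. Thus $C_m=C_0+m$ and $0\notin C_m$.

For every minimal authorized set $J$ and every $j\in J$, party $j$ holds an
element $x_{j,J}\in F^*$. Let $X$ be the set of all such tuples, write $x_S$
for the shares of $S$, and let
\[
 \V_m=\Bigl\{x\in X:\ \prod_{j\in J}x_{j,J}\in C_m
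 \text{ for every minimal authorized }J\Bigr\}.
\]
Every authorized set recovers $m$ from $x\in\V_m$ by multiplication.

A \emph{pad} is a pair $(S,x)$ with $S$ unauthorized and $x\in\V_0$. It shares
$m$ as the tuple $\sigma_{S,m}(x)$ obtained as follows: for each $J$, the first
member of $J\setminus S$ changes its coordinate so that the product over $J$
increases by $m$. The map $\sigma_{S,m}:\V_0\to\V_m$ is a bijection that fixes
$x_S$.

A \emph{pad key} divides the ordered set $\M$ into at most $2W+1$ intervals
and names a pad to be used on each. There are $2^{O(WL)}$ pad keys. On an
interval $\{m\}$, a pad can produce any element of $\V_m$.

Each of our schemes has all the pad keys, and sometimes further keys. Its class
$\Sour$ consists of \emph{all} distributions for which it is perfectly
private. By item~1 of the next lemma, this class contains the distribution
that uses one pad $(\emptyset,x)$ with $x$ uniform.

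\subsection{Privacy, mixing, and witnesses}
For functions on $X$, write $\E$ and $\|\cdot\|$ for the mean and the $L^2$
norm under the uniform distribution, and $\E_m$ for the mean over $\V_m$. Call
$f$ \emph{simple} if it is a sum of functions of $x_S$ with $S$ unauthorized.
It then has the orthogonal decomposition
\begin{equation}\label{eq:hoeffding}
 f=\sum_{S\notin\A}f^{=S},\qquad
 f^{=S}=\sum_{I\subseteq S}(-1)^{|S\setminus I|}\,\E[f\mid x_I].
\end{equation}

\begin{lemma}[Privacy and mixing]\label{lem:mix}
There is $\lambda=O(B)\,2^{-\Omega(L)}$ such that, for every $m$:
\begin{enumerate}
\item if $x$ is uniform on $\V_m$ and $S\notin\A$, then $x_S$ is uniform;
\item $|\E_m[fg]-\E[fg]|\le\lambda\|f\|\|g\|$ for all simple $f,g$;
\item $|\E_mG-\E G|\le\lambda$ whenever $G=\prod_{S\notin\A}G_S(x_S)$ with
$0\le G_S\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The blocks $\xi=(x_{j,J})_{j\in J}$ are independent, and any proper subset of a
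block is uniform. This proves item~1. Relative to the uniform distribution on
$(F^*)^J$, a block has density
\[
 (1-1/Q)\Bigl(1+\sum_\chi\pm\chi\bigl(\textstyle\prod_j\xi_j\bigr)\Bigr),
\]
where $\chi$ runs over $2B-1$ nontrivial additive characters of $F$. Make the
blocks uniform one at a time, conditioning on the other blocks. Item~1 holds
for each intermediate distribution. It therefore suffices to bound
correlations with $\chi(\prod_j\xi_j)$ on one uniform block.

For item~2, by~\eqref{eq:hoeffding} and at the cost of a constant factor,
assume that $f$ and $g$ each depend on one unauthorized set. Then $f$ ignores
some $\xi_i$ and $g$ ignores some $\xi_{i'}$. If $i=i'$, averaging over $\xi_i$
gives a factor $1/(Q-1)$. Otherwise fix the remaining coordinates. For
$\theta\ne0$ the matrix $\chi(\theta\xi_i\xi_{i'})$ is a submatrix of a
$Q\times Q$ Hadamard matrix, which gives a factor $\sqrt Q/(Q-1)$.
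Cauchy--Schwarz over the fixed coordinates finishes the bound.

For item~3, write $G$ as a product of $|J|$ functions bounded by one, the
$j$th of which ignores $\xi_j$. Applying Cauchy--Schwarz once for each
coordinate gives
\[
 \Bigl|\E\Bigl[G\,\chi\bigl(\textstyle\prod_j\xi_j\bigr)\Bigr]\Bigr|^{2^{|J|}}
 \le\E_{\xi,\xi'}\,\chi\bigl(\textstyle\prod_j(\xi_j+\xi'_j)\bigr)
 \le\dfrac n{Q-1}.
\]
In the last step, one of the last $|J|-1$ factors vanishes with probability at
most $(n-1)/(Q-1)$. Otherwise the average over the first is $(Q-1)^{-2}$.
\end{proof}

The next lemma describes the certificate that a set of keys is unlikely under
every source.

\begin{lemma}[Witness]\label{lem:witness}
Assume $2^{n+1}B\lambda\le1$. Let $\mathcal E\subseteq\K$ satisfy
$P(\mathcal E)\le\eps\le1$ for all $P\in\Sour$. There are functions $f_{m,S}$
of the shares of $S$, for $m\in\M$ and $S\notin\A$, with $\sum_mf_{m,S}=0$ and
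$\E f_{m,S}=0$, such that $f_m=\sum_Sf_{m,S}$ satisfies
\begin{equation}\label{eq:phi}
 \phi(k):=\sum_mf_m(\Shr(m,k))\ \ge\ \ind_{\mathcal E}(k)-\eps
 \qquad(k\in\K).
\end{equation}
Put $u_m=f_m-\min_{\V_m}f_m$ and
$e_S=\sum_m\bigl|\E_m[f_m\mid x_S]-\E[f_m\mid x_S]\bigr|$. For every
$S\notin\A$ and every set $M$ of at most $W$ messages,
\begin{equation}\label{eq:budget}
 \E[u_m\mid x_S]\ge-e_S,\qquad
 \sum_{m\in M}\E[u_m\mid x_S]\le\eps+e_S .
\end{equation}
Moreover $\|f_m\|\le\|u_m\|=O(1)$ and $\|e_S\|=O(B\lambda)$.
\end{lemma}
\begin{proof}
A distribution is private exactly when it gives mean zero to every function
$k\mapsto\sum_{m,S}f_{m,S}(\Shr_S(m,k))$ with $\sum_mf_{m,S}=0$. Linear
programming duality gives~\eqref{eq:phi}. Subtracting the means $\E f_{m,S}$
does not change $\phi$.

The first inequality in~\eqref{eq:budget} holds because $u_m\ge0$ on $\V_m$.
For the second, consider the pad key that uses $(S,x)$ outside $M$ and a
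minimizer of $f_m$ on $\V_m$ at each $m\in M$. Averaging $\phi\ge-\eps$ over
$x\in\V_0$ with $x_S$ fixed gives
\[
 \sum_{m\in M}\min_{\V_m}f_m+\sum_{m\notin M}\E_m[f_m\mid x_S]\ge-\eps .
\]
Replace $\E_m$ by $\E$ at cost $e_S$, and use $\sum_mf_m=0$.

Finally let $N=\max_m\|u_m\|$. Since $f_m=u_m-\E u_m$, we have $\|f_m\|\le N$.
Items~1 and~2 of Lemma~\ref{lem:mix} give $\|e_S\|\le B\lambda N$.
By~\eqref{eq:hoeffding} and~\eqref{eq:budget},
$\|u_m\|\le\sum_{S\notin\A}\|\E[u_m\mid x_S]\|\le2^n(1+B\lambda N)$. Hence
$N\le2^{n+1}$.
\end{proof}

Call a quantity \emph{negligible} if it is at most $B^{O(1)}2^{-\Omega(L)}$,
with constants independent of $L$. When $L$ is a large enough constant multiple
of $b$, such a quantity is below any prescribed power of $1/B$.

\section{Two-out-of-two sharing}\label{sec:two}
We will find a source on which some $O(2^{\alpha\ell})$ outputs have total
probability greater than $\eps$. Applied with a slightly larger $\eps<1/2$,
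this gives Theorem~\ref{thm:main} by~\eqref{eq:smooth}. Fix
\[
 0<\eta<\frac{1-2\eps}{12},\qquad T=\lceil2/\alpha\rceil,\qquad
 W=\lceil T/\eta\rceil .
\]
In this section hidden constants may depend on these numbers. The length $L$
is a large constant multiple of $b$, chosen last.

Add to the pad keys the \emph{table keys}. These are the polynomials $k$ over
$F$ of degree less than $W$ that are injective and nonzero on $\M$. Such a key
shares $m$ as
\[
 \Shr(m,k)=(k(m),\bar k),
\]
where $\bar k$ is a description of $k$, tagged to distinguish it from an
element of $F^*$. Injectivity gives correctness. Keys and shares have $O(b)$
bits.

Below, probabilities over $k$ refer to a uniform polynomial of degree less
than $W$. Its values are $W$-wise independent, and it is a table key except
with probability at most $B^2/Q$.

\subsection{Witnesses, pieces, and collisions}
\begin{lemma}[Bounded witness]\label{lem:clean}
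Suppose $P(\mathcal E)\le\eps$ for all $P\in\Sour$. There are functions
$w_m:F\to[0,1]$, with means $\bar w_m$, such that:
\begin{enumerate}
\item $\sum_{m\in M}w_m(x)\le\eps+\eta$ for all $x\in F$ and $|M|\le W$;
\item $\psi(k):=\sum_m\bigl(w_m(k(m))-\bar w_m\bigr)\ge
\ind_{\mathcal E}(k)-\eps-\eta$, except on a set of polynomials of negligible
probability;
\item $\sum_m\|w_m-\bar w_m\|^2\le13$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:witness} and put $v_m(x)=\E[u_m\mid x_1=x]$. Under a table
key the second share is the same for all messages, so its contributions to
$\phi$ cancel. Thus $\phi(k)=\sum_m(v_m(k(m))-\E v_m)$.

Call $x$ ordinary if $x\ne0$ and $e_{\{1\}}(x)\le\sqrt\lambda$. By Chebyshev's
inequality, all but a negligible fraction of $F$ is ordinary. Let
$w_m=\max(v_m,0)$ on ordinary values and $w_m=0$ elsewhere.
By~\eqref{eq:budget}, $|w_m-v_m|\le\sqrt\lambda$ on ordinary values, and item~1
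follows. Since $\|v_m\|=O(1)$, Cauchy--Schwarz shows that $|\bar w_m-\E v_m|$
is negligible. So $|\psi-\phi|$ is negligible on every table key whose values
are all ordinary, which gives item~2. As $|\psi|\le B$ everywhere, item~2
implies $\E\max(-\psi,0)\le1$. Lemma~\ref{lem:moments} gives item~3.
\end{proof}

A \emph{partial table} is a set $a$ of pairs $(m,x)\in\M\times F$ with distinct
messages and distinct values. Write $\val(a)$ for its set of values, and
$a\subseteq k$ if $k(m)=x$ for all $(m,x)\in a$. Fix
$\Cond:\K\to\{0,1\}^\ell$ with $\ell\le b$, and put
$\Theta=(2^\ell/\eta)^{1/T}$.

\begin{lemma}[Pieces]\label{lem:pieces}
There are disjoint sets $H$ of table keys, called pieces, of total probability
at least $1-2\eta$, on each of which $\Cond$ is constant. Each piece has a
core $a_H$, a partial table of size at most $T$ contained in all its keys. The
functions
\[
 g_{H,m}(x)=
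 \begin{cases}
 Q\Pr[k(m)=x\mid H]-1&\text{if $m$ does not occur in $a_H$},\\
 0&\text{otherwise}
 \end{cases}
\]
satisfy $\sum_m\|g_{H,m}\|^2=O(\Theta^2)$.
\end{lemma}
\begin{proof}
For each output, let $A$ be the set of table keys with that output that are not
yet covered. While $\Pr[A]\ge\Theta^{-T}$, choose a largest partial table $a$
of size at most $T+1$ with
\[
 \Pr[a\subseteq k\mid A]\ge(\Theta/Q)^{|a|}.
\]
The empty table qualifies. The left side is at most $\Theta^TQ^{-|a|}$, so
$|a|\le T$. Remove the piece $H=\{k\in A:a\subseteq k\}$, with core $a$, and
repeat. The uncovered probability is at most
$2^\ell\Theta^{-T}+B^2/Q\le2\eta$.

Maximality of $a$ gives $|g_{H,m}|\le\Theta$, and the displayed inequality
gives $\Pr[H\mid a\subseteq k]\ge\Theta^{-T}$. Put $V=\sum_m\|g_{H,m}\|^2$ and
$G=\sum_mg_{H,m}(k(m))$, so that $\E[G\mid H]=V$. Given $a\subseteq k$, the
summands of $G$ have mean zero and are $2T$-wise independent, because
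$W\ge3T$. By Lemma~\ref{lem:moments},
\[
 V^{2T}\le\E[G^{2T}\mid H]\le\Theta^T\,\E[G^{2T}\mid a\subseteq k]
 =O\bigl(\Theta^T(V+\Theta^2)^T\bigr).
\]
Hence $V=O(\Theta^2)$.
\end{proof}

For a nonnegative measure $\omega$ on partial tables, let $\omega(m,x)$ be the
mass of those containing $(m,x)$, and define
\[
 \cost(\omega)=\sum_{x\in F}\max_m\omega(m,x).
\]
Cost is homogeneous and subadditive. A single table of size $T$ and weight one
has cost $T$. The next lemma brings the cost down to about one with boundedly
many tables.

\begin{lemma}[Sampling with collisions]\label{lem:sample}
There is $R$, depending only on $T$ and $\eta$, with the following property.
Let $\mu$ be a nonnegative measure on partial tables of size at most $T$ such
that
\begin{equation}\label{eq:dom}
 \mu\{a:a\supseteq a'\}\le Q^{-|a'|}\qquad\text{for every partial table }a'.
\end{equation}
There is a random nonnegative measure $\omega$, with support size and total
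mass at most $R$, such that $\E\omega=\mu$ and $\E\cost(\omega)\le1+\eta$.
\end{lemma}
\begin{proof}
Fix an integer $r$ with $T^2\sqrt{2/r}\le\eta/2$. Say that $\mu$ is
\emph{even at size $i$} if $\mu\{\val=v\}\le r^TQ^{-i}$ for every set $v$ of
$i$ values. By~\eqref{eq:dom}, $\mu$ has mass at most one and is even at
size zero.

\smallskip\noindent\emph{Measures that are even at every size.}
Draw independent uniform values $y_1,\dots,y_p$, where $p$ is a large
constant. For every $I\subseteq[p]$ of size $i\le T$ whose values form a set
$v$ of size $i$, put
\[
 \beta_I=\frac{Q^i\,\mu\{\val=v\}}{i!\binom pi}=O(p^{-i}).
\]
If $\beta_I>0$, add to $\omega$ a total of $p$ independent samples from $\mu$
conditioned on $\val=v$, each with weight $\beta_I/p$. A given $I$ produces a
given $v$ with probability $i!/Q^i$, so $\E\omega=\mu$. The mass and support
size are bounded by constants.

Let $N_{j,m}$ be the weight of the samples that come from sets $I\ni j$ and
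contain $(m,y_j)$. Then $\omega(m,x)=\sum_{j:y_j=x}N_{j,m}$, so
$\cost(\omega)\le\sum_j\max_mN_{j,m}$. By symmetry and~\eqref{eq:dom},
\[
 \E[N_{j,m}\mid y_j=x]=Q\mu(m,x)/p\le1/p .
\]
Given $y_j$, distinct weighted samples from $I$ and $I'$ are independent when
$I\cap I'=\{j\}$. For any other pair, the sum over $m$ of the covariances is at
most the product of the bounds on their weights. Pairs whose sets share a
second index contribute $p\cdot O(p^{-2})^2$. The samples from $I=\{j\}$, each
paired with itself, contribute the same amount. Hence
$\sum_m\operatorname{Var}(N_{j,m}\mid y_j)=O(p^{-3})$, and
$\E\max_mN_{j,m}\le1/p+O(p^{-3/2})$. For large $p$ the expected cost is at most
$1+\eta/2$.

\smallskip\noindent\emph{General measures.}
We make $\mu$ even at sizes $i=T,\dots,1$ in turn. Fix a set $v$ of $i$ values.
While the ungrouped tables with $\val=v$ have mass greater than $r^TQ^{-i}$,
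choose a largest partial table $a^-$ contained in at least an $r^{-|a^-|}$
fraction of that mass. Make a group of the ungrouped tables with $\val=v$ that
contain $a^-$. A single table of size $i$ has mass at most $Q^{-i}$, so
$|a^-|<i$. By maximality, each pair outside $a^-$ occurs in less than a $1/r$
fraction of the group's mass. When all $v$ have been treated, move the mass of
every group to its $a^-$. The new measure $\mu^-$ satisfies~\eqref{eq:dom}, is
even at size $i$, and is unchanged at larger sizes.

Suppose $\omega^-$ has been constructed for $\mu^-$. For each of its atoms
$a^-$, choose an origin with probability proportional to mass. The origin is
either a group that was moved to $a^-$, or $a^-$ itself. In the first case
replace the atom by $r$ independent samples from the group, which divide its
weight equally. The resulting $\omega$ has expectation $\mu$ and the same total
mass as $\omega^-$.

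The pairs in $a^-$ keep their weights. The new pairs in these $r$ samples
involve at most $T$ values. For one such value, let $\gamma_m$ be the fraction
of the samples that pair it with $m$. Then $\E\sum_m\gamma_m^2\le2/r$, so
$\E\max_m\gamma_m\le\sqrt{2/r}$. The expected total mass is at most one, so the
expected cost grows by at most $T\sqrt{2/r}$. Undoing all $T$ steps adds at
most $\eta/2$ to the cost and multiplies the support size by at most $r^T$.
\end{proof}

\subsection{No condenser exists}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu(H)=\Pr[H]$ for each piece. A measure on pieces induces one on cores,
and we use the same notation for both. The pieces are disjoint, so $\mu$
satisfies~\eqref{eq:dom}. Apply Lemma~\ref{lem:sample}, and replace each
sampled table by a piece with that core, chosen in proportion to $\mu$. This
gives a random measure on pieces with expectation $\mu$.

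Let $\bar\omega$ be the average of $s$ independent copies
$\omega_1,\dots,\omega_s$, where $s$ is a large constant times
$\lceil\Theta^2\rceil$. Let $Z$ be the set of outputs of $\Cond$ on the pieces
in its support. Then $|Z|\le Rs=O(2^{\alpha\ell})$.

Suppose that every set of at most $Rs$ outputs has probability at most $\eps$
under every source. Fix a bounded witness for the preimage of each such set.
Write $w_m$ and $\psi$ for the one belonging to $Z$, and let
$\Psi(H)=\E[\psi\mid H]$. We estimate the expectation of
$\sum_H\bar\omega(H)\Psi(H)$ in two ways.

On a sampled piece, $\psi\ge1-\eps-\eta$ outside the exceptional set of
Lemma~\ref{lem:clean}. That set depends on $Z$. However, once all copies other
than $\omega_i$ are fixed, $Z$ has at most $(2^\ell+1)^R=B^{O(1)}$ possible
values, and the union of their exceptional sets still has negligible
probability. Since $\E\omega_i=\mu$ and $|\psi|\le B$, this union has a
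negligible effect on the expectation. The mass of $\mu$ is at least $1-2\eta$,
so
\begin{equation}\label{eq:low}
 \E\sum_H\bar\omega(H)\Psi(H)\ge1-\eps-4\eta .
\end{equation}

For the other direction, $\psi$ has mean zero over all polynomials and is at
least $-1/2$ outside the exceptional set. The uncovered polynomials have
probability at most $2\eta$, so $\sum_H\mu(H)\Psi(H)\le2\eta$. Also
\[
 \Psi(H)=\sum_{(m,x)\in a_H}\bigl(w_m(x)-\bar w_m\bigr)
 +\sum_m\langle w_m-\bar w_m,\,g_{H,m}\rangle .
\]
Write $\omega(m)=\sum_x\omega(m,x)$. As $w_m\ge0$, it follows that
$\sum_H\bar\omega(H)\Psi(H)\le2\eta+\Sigma_1+\Sigma_2+\Sigma_3$, where
\begin{gather*}
 \Sigma_1=\sum_{m,x}\bar\omega(m,x)\,w_m(x),\qquad
 \Sigma_2=\sum_m\bigl(\mu(m)-\bar\omega(m)\bigr)\bar w_m,\\
 \Sigma_3=\sum_m\Bigl\langle w_m-\bar w_m,\
 \sum_H\bigl(\bar\omega(H)-\mu(H)\bigr)g_{H,m}\Bigr\rangle .
\end{gather*}
We bound each sum in a way that does not depend on the witness.

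For fixed $x$, the $W$ largest of the numbers $w_m(x)$ sum to at most
$\eps+\eta$, and each of the others is at most $1/W$. Therefore
\[
 \E\Sigma_1\le(\eps+\eta)\,\E\cost(\bar\omega)+T/W\le\eps+3\eta .
\]
Splitting the numbers $\bar w_m$ in the same way gives
$\Sigma_2\le\max_m|\mu(m)-\bar\omega(m)|+T/W$. Each vector $(\omega_i(m))_m$
has Euclidean norm at most $TR$, so $\E\Sigma_2\le TR/\sqrt s+\eta\le2\eta$.
By Lemma~\ref{lem:pieces}, each vector $(\sum_H\omega_i(H)g_{H,m})_m$ has norm
$O(R\Theta)$. Cauchy--Schwarz, item~3 of Lemma~\ref{lem:clean} and the
independence of the copies give $\E\Sigma_3=O(R\Theta/\sqrt s)\le\eta$.

With~\eqref{eq:low} we obtain $1-\eps-4\eta\le\eps+8\eta$, contrary to the
choice of $\eta$.
\end{proof}

\section{General access structures}\label{sec:general}
\subsection{The critical error}
Here we use pad keys only. Put $D=2^\ell$. Given one witness for each output,
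we will build a key on which all of them are small. The first step finds
sharings of all messages that the witnesses cannot tell from a common point.

\begin{lemma}[A common point]\label{lem:point}
Let $0<\delta<1$, and let $L$ be a sufficiently large constant times
$D\lceil\log(BD/\delta)\rceil$. For any $D$ witnesses from
Lemma~\ref{lem:witness}, indexed by $z$, there is $x^*\in X$ such that:
\begin{enumerate}
\item $e^z_S(x^*_S)\le\delta$ for all $z$ and $S\notin\A$;
\item for every $m$, some $y_m\in\V_m$ has
$|f^z_m(y_m)-f^z_m(x^*)|\le\delta$ for all $z$;
\item $\E[u^z_m\mid x_I=x^*_I]\ge-2\delta$ for all $m$, $z$ and
$I\subseteq[n]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\Gamma=BD/\delta$ and fix $m$. The functions $f^z_m$ have at most $2^nD$
components~\eqref{eq:hoeffding}. Cut the range of each into intervals of length
$2^{-n}\delta$, and take the resulting partition of $X$ into cells. By item~3
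of Lemma~\ref{lem:mix}, every cell of measure greater than $\lambda$ meets
$\V_m$.

For $\Delta\ge2$, all components lie in $[-\Delta,\Delta]$ outside a set of
measure $O(D/\Delta^2)$. The remaining points occupy $(\Delta/\delta)^{O(D)}$
cells. So the union $X_m$ of the cells that miss $\V_m$ has measure at most
\[
 \xi=O(D/\Delta^2)+(\Delta/\delta)^{O(D)}\lambda .
\]
Taking $\Delta$ to be a large power of $\Gamma$, and then $L$ as stated, makes
$\xi$ and $\lambda$ smaller than any prescribed power of $1/\Gamma$.

Choose $x^*$ uniformly. Item~1 fails with probability
$O(DB^2\lambda^2/\delta^2)$, and item~2 with probability at most $B\xi$.
Outside $X_m$ we have $u^z_m\ge-\delta$, while
$\E[|u^z_m|\ind_{X_m}]=O(\sqrt\xi)$. By Markov's inequality, item~3 fails with
probability $O(BD\sqrt\xi/\delta)$. The sum of these probabilities is less than
one.
\end{proof}

We also use the Shapley--Folkman lemma~\cite{Sta69}: a sum of points taken from
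the convex hulls of finitely many sets in $\mathbb R^D$ can be rewritten as
such a sum in which all but at most $D$ of the points lie in the sets
themselves.

\begin{proof}[Proof of Theorem~\ref{thm:critical}, item~1]
Write $\pi=\pi(\A)>\eps$. Let $1/\eta$ be a large integer, depending on $\A$
and $\eps$. Set $W=Db+D+D^2/\eta$ and $\delta=\eta/W$, and take $L$ from
Lemma~\ref{lem:point}. The key length is $O(WL)=(2^\ell b)^{O(1)}$.

Suppose that each output $z$ of $\Cond$ has probability at most $\eps$ under
every source. Take a witness for each $\Cond^{-1}(z)$, and take $x^*$ and $y_m$
from Lemma~\ref{lem:point}. It suffices to find a key $k$ with
$\phi^z(k)<1-\eps$ for all $z$, since $z=\Cond(k)$ then
contradicts~\eqref{eq:phi}.

Let $Y,Y'$ attain the maximum in Definition~\ref{def:pi}. For simple $f$, put
$\bar f=\E_{Y'}\E[f\mid x_{Y'}=x^*_{Y'}]$. If $f$ depends only on $x_S$, its
expectation given $x_I=x^*_I$ depends on $I$ only through $I\cap S$. So $Y'$
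may be replaced by $Y$ in this definition. Lemma~\ref{lem:point}
and~\eqref{eq:budget} now give
\begin{equation}\label{eq:key}
 \pi\,u^z_m(x^*)\le\bar u^z_m+2\delta,\qquad
 \sum_{m\in M}\bar u^z_m\le\eps+\delta\quad(|M|\le W).
\end{equation}
Let $M_0$ be the set of messages with $\bar u^z_m>\eta/D$ for some $z$. Since
$\eps+\delta\le1$, we have $|M_0|\le D^2/\eta$.

For a pad $(S,x)$ let $F_m(S,x)=(f^z_m(\sigma_{S,m}(x)))_z\in\mathbb R^D$ if
$m\notin M_0$, and $F_m=0$ otherwise. Choose a random pad by drawing $S$ as
$Y'$, and then $x$ uniformly from $\V_0$ subject to $x_S=x^*_S$. Let
$v=\sum_m\E F_m$. Since $\sum_mf^z_m=0$ and $e^z_S(x^*_S)\le\delta$,
\[
 v^z\le\delta-\sum_{m\in M_0}\bar f^z_m .
\]

We round this random pad to a pad key. Initially $\M$ is one unresolved
interval. An unresolved interval $I$ contributes to $v$ a point in the convex
hull of the vectors $\sum_{m\in I}F_m(S,x)$, as $(S,x)$ ranges over all pads.
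Halve every unresolved interval. By the Shapley--Folkman lemma, all but $D$ of
the halves can be assigned a single pad without changing the total $v$. After
$b$ rounds there are at most $2Db$ resolved intervals and at most $D$
unresolved messages. Let $M_1$ consist of the unresolved messages outside
$M_0$, and put $M=M_0\cup M_1$.

Let $k$ use $y_m$ for $m\in M$ and the assigned pads elsewhere. It has at most
$2Db+2|M|\le2W$ intervals, so it is a pad key. Each $m\in M_1$ contributed at
least $\min_{\V_m}f^z_m$ to $v^z$. Hence
\begin{align*}
 \phi^z(k)&\le v^z-\sum_{m\in M_1}\min_{\V_m}f^z_m
   +\sum_{m\in M}\bigl(f^z_m(x^*)+\delta\bigr)\\
 &\le\sum_{m\in M}u^z_m(x^*)-\sum_{m\in M_0}\bar u^z_m+2\eta
 \ \le\ \sum_{m\in M}\bigl(u^z_m(x^*)-\bar u^z_m\bigr)+3\eta .
\end{align*}
The last step uses $\sum_{m\in M_1}\bar u^z_m\le\eta$. By~\eqref{eq:key},
$\phi^z(k)\le(1/\pi-1)\eps+O(\eta)$. Since $\eps<\pi$, this is less than
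$1-\eps$ for small $\eta$.
\end{proof}

\subsection{Long outputs and short keys}
\begin{proof}[Proof of Theorem~\ref{thm:zero}, item~1]
Let $W=2b+2$, and let $L$ be a large constant multiple of $b$. Consider tables
$k=(k(m))_m$ with $k(m)\in\V_m$. By Carath\'eodory's theorem there is a
distribution $P_0$, supported on $2^{O(WL)}$ tables, under which any $W$ or
fewer entries are independent and uniform. Add these tables to the pad keys,
with $\Shr(m,k)=k(m)$. The key length is $O(b^2)$, and $P_0\in\Sour$.

Some fiber $\mathcal E$ of $\Cond$ has $P_0(\mathcal E)\ge2^{-\ell}$. Let
$\eps=\max_{P\in\Sour}P(\mathcal E)\ge1/B$. We must show that
$1/\eps=O(\ell/\log\ell)$, and may assume $\eps\le1/4$. Take a witness for
$\mathcal E$. By~\eqref{eq:hoeffding} and~\eqref{eq:budget},
$|f_m|\le4^n(\eps+\max_Se_S)$. Put $c=2\cdot4^n$. By item~1 of
Lemma~\ref{lem:mix} and Chebyshev's inequality, $|f_m|\le c\eps$ on all but a
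negligible fraction of $\V_m$.

Let $g_m=f_m\ind[|f_m|\le c\eps]$. Item~2 of Lemma~\ref{lem:mix} gives
$\E_mf_m^2=O(1)$, so $|\E_mg_m|$ is negligible. The sum
\[
 \psi(k)=\frac1{2c\eps}\sum_m\bigl(g_m(k(m))-\E_mg_m\bigr)
\]
has mean-zero terms bounded by one. Except with negligible probability under
$P_0$, it satisfies $2c\eps\,\psi\ge\phi-\eps\ge\ind_{\mathcal E}-2\eps$. So
$\E\psi^2\le13$ by Lemma~\ref{lem:moments}, and $\psi\ge1/(4c\eps)$ with
probability at least $2^{-\ell-1}$. The moment bound with $p=2\ell+2$ gives
\[
 2^{-\ell-1}(4c\eps)^{-p}\le\E\psi^p\le O(p/\log p)^p .
\]
Taking $p$th roots completes the proof.
\end{proof}

\section{Matching condensers}\label{sec:upper}
Now consider any perfect scheme for $\A$ with key length $d$. For an integer
$q\ge1$ define $\tau$ by $1/\tau=16nq(d+\log(nq)+1)$. Under a key $k$, a share
of party $j$ is \emph{heavy} if that party receives it for more than a $\tau$
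fraction of the messages, and \emph{light} otherwise.

\begin{lemma}[Hashing]\label{lem:hash}
There are maps $h_j$ from the shares of party $j$ to $[q]$ such that, under
every key:
\begin{enumerate}
\item the parties with heavy shares form an authorized set for at most
$(2/\tau)^n$ messages;
\item for all $j$ and $y\in[q]$, the fraction of messages whose $j$th share is
light and hashes to $y$ is at most $2/q$;
\item this fraction is at least $1/(4nq)$ if the $j$th share is light for at
least a $1/(2n)$ fraction of the messages.
\end{enumerate}
\end{lemma}
\begin{proof}
Each party has at most $1/\tau$ heavy shares, and the shares of an authorized
set determine the message. This gives item~1. For uniformly random maps $h_j$,
the fraction in item~2 is a sum of independent variables in $[0,\tau]$. Its
mean is at most $1/q$, and at least $1/(2nq)$ in the case of item~3. By
Chernoff's bounds each of the two claims fails with probability at most
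$\exp(-1/(16nq\tau))$. Take a union bound over the at most $2^{d+1}nq$ claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}, item~2]
Since $\eps>\pi(\A)$, compactness gives $\delta>0$ such that every
indistinguishable pair with $\Pr[Y'\in\A]\le\delta$ has $\Pr[Y=[n]]\le\eps$.
Let $q=2^{\lfloor\ell/n\rfloor}$ and
\[
 \Cond(k)=\bigl(h_j(\Shr_j(0^b,k))\bigr)_{j\in[n]},
\]
padded to $\ell$ bits. The hypothesis on $b$ ensures that
$(2/\tau)^n\le\delta2^{b-1}$.

Fix a source and a set $Z\subseteq[q]^n$ with $|Z|\le\delta q/(4n)$, and let
$Z_j$ be its $j$th projection. Put
$Y(m)=\{j:h_j(\Shr_j(m,K))\in Z_j\}$. Let $Y=Y(0^b)$, and let $Y'=Y(m)$ for a
uniform message $m$ independent of $K$. By privacy, $Y$ and $Y'$ are
indistinguishable. If $Y'$ is authorized, then either the parties with heavy
shares are authorized, or some light share hashes into its $Z_j$. By
Lemma~\ref{lem:hash} this has probability at most
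$\delta/2+2n|Z|/q\le\delta$. Therefore
$\Pr[\Cond(K)\in Z]\le\Pr[Y=[n]]\le\eps$. The entropy bound follows
from~\eqref{eq:smooth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}, item~2]
We may assume that $\ell$ exceeds a large constant. Let
$q=\lfloor c\ell/\log\ell\rfloor$ for a small constant $c>0$. The hypothesis on
$b$ gives $(2/\tau)^n\le2^{b-1}$. Under every key, at least half the messages
then have a light share, so item~3 of Lemma~\ref{lem:hash} applies to some
party.

A \emph{test} is a tuple $(j,m_1,\dots,m_q)$. A key $k$ passes it if
$h_j(\Shr_j(m_i,k))=i$ for every $i\in[q]$. Each key passes a uniformly random
test with probability at least $n^{-1}(4nq)^{-q}$. By a union bound, some list
of $\lceil dn(4nq)^q\rceil$ tests contains a passed test for every key. Let
$\Cond(k)$ be the position of the first one. As $\log d\le\ell/2$, this fits in
$\ell$ bits when $c$ is small.

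Fix a source and a test. By privacy, $h_j(\Shr_j(m,K))$ has the same
distribution for all $m$, and some value $i$ has probability at most $1/q$
under it. The test requires that value at $m_i$, so it is passed with
probability at most $1/q$. Thus $H_\infty(\Cond(K))\ge\log q$.
\end{proof}

\begin{thebibliography}{ALWZ21}
\bibitem[ACOR22]{ACOR22} D.~Aggarwal, E.~Chung, M.~Obremski, and J.~Ribeiro.
On secret sharing, randomness, and random-less reductions for secret sharing.
\emph{TCC}, 2022.
\bibitem[Agg26]{Agg26} D.~Aggarwal. Secret sharing despite non-extractable
randomness. arXiv:2610.20173, 2026.
\bibitem[ALWZ21]{ALWZ21} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang. Improved
bounds for the sunflower lemma. \emph{Annals of Mathematics} 194, 2021.
\bibitem[BD07]{BD07} C.~Bosley and Y.~Dodis. Does privacy require true
randomness? \emph{TCC}, 2007.
\bibitem[BIVW16]{BIVW16} A.~Bogdanov, Y.~Ishai, E.~Viola, and C.~Williamson.
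Bounded indistinguishability and the complexity of recovering secrets.
\emph{CRYPTO}, 2016.
\bibitem[BL88]{BL88} J.~Benaloh and J.~Leichter. Generalized secret sharing and
monotone functions. \emph{CRYPTO}, 1988.
\bibitem[BNS92]{BNS92} L.~Babai, N.~Nisan, and M.~Szegedy. Multiparty
protocols, pseudorandom generators for logspace, and time-space trade-offs.
\emph{J. Comput. Syst. Sci.} 45, 1992.
\bibitem[CDGS18]{CDGS18} S.~Coretti, Y.~Dodis, S.~Guo, and J.~Steinberger.
Random oracles and non-uniformity. \emph{EUROCRYPT}, 2018.
\bibitem[CGG+20]{CGG20} E.~Chattopadhyay, J.~Goodman, V.~Goyal, A.~Kumar,
X.~Li, R.~Meka, and D.~Zuckerman. Extractors and secret sharing against
bounded collusion protocols. \emph{FOCS}, 2020.
\bibitem[CGR24]{CGR24} E.~Chattopadhyay, M.~Gurumukhani, and N.~Ringach. On the
existence of seedless condensers: exploring the terrain. \emph{FOCS}, 2024.
arXiv:2312.15087.
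\bibitem[DPP06]{DPP06} Y.~Dodis, K.~Pietrzak, and B.~Przydatek. Separating
sources for encryption and secret sharing. \emph{TCC}, 2006.
\bibitem[DPW14]{DPW14} Y.~Dodis, K.~Pietrzak, and D.~Wichs. Key derivation
without entropy waste. \emph{EUROCRYPT}, 2014.
\bibitem[DRV12]{DRV12} Y.~Dodis, T.~Ristenpart, and S.~Vadhan. Randomness
condensers for efficiently samplable, seed-dependent sources. \emph{TCC}, 2012.
\bibitem[DS02]{DS02} Y.~Dodis and J.~Spencer. On the (non)universality of the
one-time pad. \emph{FOCS}, 2002.
\bibitem[DY15]{DY15} Y.~Dodis and Y.~Yao. Privacy with imperfect randomness.
\emph{CRYPTO}, 2015.
\bibitem[GLM+16]{GLM16} M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and
D.~Zuckerman. Rectangles are nonnegative juntas. \emph{SIAM J. Comput.} 45,
2016.
\bibitem[GP19]{GP19} D.~Gavinsky and P.~Pudl\'ak. Santha--Vazirani sources,
deterministic condensers and very strong extractors. arXiv:1907.04640, 2019.
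\bibitem[KMS19]{KMS19} A.~Kumar, R.~Meka, and A.~Sahai. Leakage-resilient
secret sharing against colluding parties. \emph{FOCS}, 2019.
\bibitem[NS94]{NS94} M.~Naor and A.~Shamir. Visual cryptography.
\emph{EUROCRYPT}, 1994.
\bibitem[Sta69]{Sta69} R.~M. Starr. Quasi-equilibria in markets with non-convex
preferences. \emph{Econometrica} 37, 1969.
\end{thebibliography}
\end{document}
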